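# The Worst-Case Strength of Min Set Inequalities and Their $t$-Valued Extensions for the Unsplittable Arc Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Capacitated Multi-Layer Network Design with Unsplittable demands* (CMLND-U) problem, the demands that use a virtual arc must be packed into subbands. The clique, Min Set I and Min Set II inequalities known for such an arc give one common coefficient to the demands they involve. We determine how much can be gained by allowing $t$ distinct positive coefficients. Consider one arc with $n$ demands, and the relaxation given by its capacity constraint and all valid inequalities of this kind. If $t/\ln n\to\tau$, the worst-case factor by which it underestimates the number of subbands, compared with the convex hull, tends to
$$2-\frac{1}{\tau\,(e^{1/\tau}-1)}.$$
In particular, the factor tends to 2 for $t=o(\log n)$, even if all demands are small. When $t$ is fixed and the number of subbands tends to infinity, the factor is $3/2$ for $t=1$ and $1+(\frac12+o(1))\frac{\ln t}{t}$ for large $t$. We also give CMLND-U instances, with arc-dependent routing costs, on which the above inequalities and the cutset and flow-cutset inequalities leave an integrality gap tending to 2.

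*Keywords:* Multi-layer network design, bin packing, polyhedron, valid inequality, worst-case ratio.

## 1. Introduction

An optical multi-band network carries traffic on subbands. These are installed on the arcs of a virtual layer and routed in a physical layer. A demand cannot be divided between two subbands, so the number of subbands required on an arc is the value of a bin packing problem.

Benhamiche, Mahjoub, Perrot and Uchoa [3] study the resulting CMLND-U polytope. Their branch-and-cut algorithm uses cutset, flow-cutset, clique, Min Set I and Min Set II inequalities, the last two families coming from [2]. They observe that instances with small demands remain difficult, and suggest looking for further inequalities based on the structure of the demands. In their three single-arc families, every demand has coefficient 0 or 1. A natural extension is to distinguish several classes of demands, each with its own coefficient. We ask how far such an extension can go.

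Single-arc relaxations with additive capacities have been investigated by Magnanti et al. [15], Brockmüller et al. [5] and Atamtürk and Rajan [1], and more recently in [7, 12]. These works concern facets, separation and computation. We are not aware of a published worst-case analysis of the non-additive inequalities of [2, 3].

The closest results deal with knapsack polytopes. Bienstock and McClosky [4] show that inequalities with integer coefficients at most $n^{1-\varepsilon}$ can leave a ratio close to 2 for maximum knapsack. Faenza et al. [8] show that bounded pitch inequalities leave an unbounded gap for minimum knapsack. On the positive side, Faenza and Sanità [9] use geometric rounding to approximate any down-monotone polytope within $1+\varepsilon$ with $O(\varepsilon^{-1}\log(n/\varepsilon))$ distinct coefficients. For bin packing itself, Martello and Toth [16] and Fekete and Schepers [10] give lower bounds with asymptotic performance $2/3$ and $3/4$.

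### Our contribution

We compare relaxations by a worst-case ratio, in the spirit of Goemans [11]. Unlike [4, 8], we restrict only the number $t$ of distinct positive coefficients, and not their magnitude or the right-hand side. We obtain three results.

- We find the exact limiting ratio of the single-arc relaxation as a function of $t/\ln n$ (Theorem 1). The lower bound uses demands that are an $O(1/n)$ fraction of a subband. It still holds after adding all inequalities valid for one subband and all inequalities valid for splittable traffic.
- We transfer the case $t=1$ to the whole formulation, with all five families of [3] (Theorem 2).
- For arcs carrying many subbands, we find the ratio exactly for $t=1$, and its excess over 1 to leading order for large $t$ (Theorem 3).

Our upper bounds start from the geometric rounding of [9], with the standard device of a random shift. The factor lost in this rounding is larger than the one in Theorem 1. To reach the exact value, we show that the capacity constraint limits the cost of putting the lost traffic back.

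Section 2 gives the model and some basic properties. Section 3 treats the worst-case ratio and Section 4 treats heavily loaded arcs. Section 5 concludes. The longer proofs are in the appendices.

## 2. The CMLND-U problem and its arc polyhedron

### 2.1. Integer linear programming formulation

We recall the model of [3]. We are given a virtual digraph $G_1=(V_1,A_1)$ and a physical digraph $G_2=(V_2,A_2)$, in which each $u\in V_1$ has a copy $u'$. There is a set $W$ of subbands of capacity $C$. Each demand $k\in K$ has an origin $o_k$, a destination $d_k$ and a traffic value $0<D^k\le C$.

The binary variable $y_{ew}$ indicates that subband $w$ is installed on $e\in A_1$. The binary variables $x^k_{ew}$ and $z^{ew}_a$ indicate that it carries demand $k$ and that it uses $a\in A_2$. Write $x_e^k=\sum_w x^k_{ew}$ and $y_e=\sum_w y_{ew}$. The problem is to minimize $\sum_{e,w}c(w)y_{ew}+\sum_{e,w,a}b^{ew}(a)z_a^{ew}$ subject to

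$$\sum_{e\in\delta^+_{G_1}(T)}x^k_e\ge1\qquad k\in K,\ o_k\in T\subset V_1,\ d_k\notin T,\tag{1}$$
$$x^k_e\le1\qquad k\in K,\ e\in A_1,\tag{2}$$
$$\sum_{k\in K}D^kx^k_{ew}\le Cy_{ew}\qquad e\in A_1,\ w\in W,\tag{3}$$
$$\sum_{a\in\delta^+_{G_2}(T)}z_a^{ew}\ge y_{ew}\qquad e=(u,v)\in A_1,\ w\in W,\ u'\in T\subset V_2,\ v'\notin T,\tag{4}$$
$$\sum_{e\in A_1}z_a^{ew}\le1\qquad w\in W,\ a\in A_2.\tag{5}$$

Let $BP(S)$ be the least number of subbands into which $S\subseteq K$ can be packed, and let $D(S)$ be its total traffic. Let $K^+(T)$ be the set of demands going from $T$ to $V_1\setminus T$. The five families of [3] are as follows.

- For $F\subseteq\delta^+_{G_1}(T)$, the *flow-cutset* inequality is
$$\sum_{e\in F}y_e+\sum_{e\in\delta^+_{G_1}(T)\setminus F}\ \sum_{k\in K^+(T)}x^k_e\ge\lceil D(K^+(T))/C\rceil .$$
For $F=\delta^+_{G_1}(T)$ it is the *cutset* inequality.
- If no two demands of $S$ fit together, the *clique* inequality is $\sum_{k\in S}x^k_{ew}\le y_{ew}$.
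- The *Min Set I* ($q=1$) and *Min Set II* (integer $q\ge2$) inequalities are $\sum_{k\in S}x^k_e\le qy_e+p$, where $p\ge\max_{S'\subseteq S}(|S'|-qBP(S'))$.

### 2.2. Definitions and notations

Fix an arc $e$, and write $x_k$ and $y$ for $x^k_e$ and $y_e$. The *size* of demand $k$ is $s_k=D^k/C$. For $a\in\mathbb R^K$ and $A\subseteq K$, let $a(A)=\sum_{k\in A}a_k$ and $a_A\cdot x=\sum_{k\in A}a_kx_k$, and let $\chi^A$ be the incidence vector of $A$. The *arc polyhedron* of [2] is
$$P=\operatorname{conv}\{(\chi^S,m):S\subseteq K,\ m\in\mathbb Z,\ m\ge BP(S)\}.$$
For $x\in[0,1]^K$, let $\varphi(x)=\min\{y:(x,y)\in P\}$. This is the least value of $\mathbb E\,BP(S)$ over random sets $S$ with $\mathbb E\chi^S=x$. The function $\varphi$ is convex, and $\varphi(0)=0$.

**Definition 1.** *Let $t\ge1$ be an integer. An inequality $a\cdot x\le qy+p$ is $t$-valued if $a\in\mathbb R^K$ has at most $t$ distinct positive entries. We denote by $Q_t$ the set of points $(x,y)\in[0,1]^K\times\mathbb R$ that satisfy the capacity constraint $s\cdot x\le y$ and all $t$-valued inequalities valid for $P$.*

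The Min Set inequalities are 1-valued, and so are the clique inequalities summed over $W$.

**Definition 2.** *Taking suprema over all instances and all $(x,y)\in Q_t$, let*
$$\rho_t(n)=\sup\Big\{\frac{\varphi(x)}y:|K|\le n,\ y>0\Big\},\qquad \rho_t^\infty=\lim_{Y\to\infty}\sup\Big\{\frac{\varphi(x)}y:y\ge Y\Big\}.$$

**Example 1.** *Let $C=1000$. Take one demand of traffic 982, one of traffic 9, and 18 unit demands. Let $x_k=1$ on the first two and $x_k=0.9$ on the others. A set $S$ that does not fit in one subband contains the first two demands and at least ten unit demands. Hence $x(S)\le|S|-1$, and $|S|-1$ of its demands do fit. It follows that $(x,1)$ satisfies all valid 1-valued inequalities, and that $(x,1.0072)\in Q_1$. However, the valid inequality $y+\sum_k\min\{1,D^k/9\}(1-x_k)\ge2$ gives $\varphi(x)\ge1.8$.*

### 2.3. Basic properties

**Lemma 1.** *For every $x\in[0,1]^K$, there are $\pi\in[0,1]^K$ and $\beta\in\mathbb R$ such that $\varphi(x)=\pi\cdot x-\beta$ and $\pi(S)\le BP(S)+\beta$ for all $S\subseteq K$.*

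*Proof.* Duality gives such a pair with $\pi\in\mathbb R^K$. If $\pi_k<0$, replace it by 0. If $\pi_k>1$, decrease both $\pi_k$ and $\beta$ by $\pi_k-1$. Both operations preserve validity, since $BP(S)\le BP(S\cup\{k\})\le BP(S)+1$. Neither decreases $\pi\cdot x-\beta$. □

**Lemma 2.** *Let $0<\delta<1$ and let $m\ge1$ be an integer. If $BP(B)\le m$, all demands of $A$ have size at most $\delta$, and $s(B\cup A)\le(1-\delta)m$, then $BP(B\cup A)\le m$.*

*Proof.* Pack $B$ in $m$ subbands, and insert the other demands one by one. An insertion can fail only if all $m$ loads exceed $1-\delta$. □

**Lemma 3.** *Let $K=\{1,\dots,n\}$ with $s_1\ge\dots\ge s_n$, and let $x\in[0,1]^K$. There is a set $S^-$ such that $\varphi(x)\le BP(S^-)+1$, and $a(S^-)\le a\cdot x$ whenever $a_1\ge\dots\ge a_n\ge0$. Moreover,*
$$\varphi(x)\le2\max\{s\cdot x,\ \max_kx_k\}.\tag{6}$$

*Proof.* We use systematic sampling [14]. Let $X_i=x_1+\dots+x_i$. For $\theta\in(0,1]$, let $S_\theta$ be the set of $i$ such that $(X_{i-1},X_i]$ meets $\theta+\mathbb Z$. For uniform $\theta$ we have $\mathbb E\chi^{S_\theta}=x$.

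The set $S_\theta$ contains $\lfloor X_i\rfloor$ or $\lfloor X_i\rfloor+1$ of the first $i$ demands, and $S^-=S_1$ contains exactly $\lfloor X_i\rfloor$. Summation by parts gives $a(S^-)\le a\cdot x$. Replacing demands by smaller ones, and giving the largest demand of $S_\theta$ its own subband, shows that
$$BP(S^-)\le BP(S_\theta)\le BP(S^-)+1.$$
This proves the first assertion.

Let $y$ be the maximum in (6), and first suppose $y\ge1$. If $BP(S^-)\le1$, then $\varphi(x)\le2$. Otherwise every $S_\theta$ needs at least two subbands. Any two subbands of an optimal packing have total load above 1, so $BP(S_\theta)\le2s(S_\theta)$ and $\varphi(x)\le 2s\cdot x$. If $0<y<1$, convexity gives $\varphi(x)\le y\varphi(x/y)\le2y$. □

**Lemma 4.** *If $(x,y)\in Q_t$ and $0<y<1$, then $(x/y,1)\in Q_t$ and $\varphi(x)/y\le\varphi(x/y)$.*

*Proof.* The inequalities $x_k\le y$ are valid and 1-valued, so $x/y\in[0,1]^K$. Let $a\cdot x\le qy+p$ be valid and $t$-valued. Every set $S$ that fits in one subband, including $\emptyset$, has $a(S)\le q+p$. Summing over subbands shows that the $t$-valued inequality $a\cdot x\le(q+p)y$ is valid. Hence $a\cdot(x/y)\le q+p$. The last assertion follows from convexity. □

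## 3. The worst-case ratio

By (6), the capacity constraint and the inequalities $x_k\le y$ already guarantee a ratio of 2. Our main result says exactly how the ratio decreases from there.

**Theorem 1.** *Let $t=t(n)\ge1$ satisfy $t/\ln n\to\tau\in[0,\infty]$. Then*
$$\lim_{n\to\infty}\rho_t(n)=2-\frac1{\tau(e^{1/\tau}-1)},$$
*where the right-hand side is read as 2 for $\tau=0$ and as 1 for $\tau=\infty$.*

For $\tau=\frac12$, $1$ and $2$, the limit is about $1.687$, $1.418$ and $1.229$. The proof occupies the next two subsections.

### 3.1. Harmonic instances

Let $1\le\ell<N$ be integers, let $I=\{\ell+1,\dots,N\}$, and suppose that $H=\sum_{i\in I}1/i\ge4$. The *harmonic instance* has one demand of traffic $1/i$ for each $i\in I$, and $N$ *filler* demands of traffic $N$. The capacity is $C=N^2+H-1$, so all sizes are at most $1/N$. The set $K\setminus R$ fits in one subband if and only if $D(R)\ge1$.

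Let $\lambda_k=\min\{1,D^k\}$. By considering the cases $y=0$, $y=1$ and $y\ge2$, we see that
$$y+\sum_{k\in K}\lambda_k(1-x_k)\ge2\tag{7}$$
is valid for $P$. It is a residual capacity inequality [15], with coefficients truncated as in a knapsack cover inequality [6]. Put
$$\zeta=\frac{1+2/\ell}{t\,(e^{(H-1)/t}-1)}\le\frac3{H-1}\le1 .$$
Define $\xi\in[0,1]^K$ by $\xi_i=\zeta$ on $I$ and $\xi_k=1/N^2$ on the fillers.

**Lemma 5.** *If $a\in\mathbb R^K$ has at most $t$ distinct positive entries, then $a\cdot\xi\ge\min\{a(R):R\subseteq K,\ D(R)\ge1\}$.*

*Proof.* First let $a\ge0$. We may assume that the minimum is positive, and scale it to $1+\frac1{\ell+1}$. Let $A=\{i\in I:a_i<1/i\}$. If $D(A)\ge1$, a minimal $R\subseteq A$ with $D(R)\ge1$ has $a(R)<D(R)<1+\frac1{\ell+1}$, a contradiction. Hence $D(I\setminus A)>H-1$.

Partition $I\setminus A$ into at most $t$ classes according to the value of $a_i$. Consider a class with $r$ elements, total traffic $u$ and smallest index $j$. Its coefficient is at least $1/j$, and
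$$u\le\sum_{i=j}^{j+r-1}\frac1i\le\ln\Big(1+\frac r{j-1}\Big).$$
The class therefore contributes at least $r/j\ge\frac\ell{\ell+1}(e^u-1)$ to $a(I)$. Adding empty classes if necessary, convexity gives
$$a\cdot\xi\ge\zeta a(I)\ge\zeta\,\frac{\ell}{\ell+1}\,t\,(e^{(H-1)/t}-1)=1+\frac1{\ell+1}.$$

For general $a=a^+-a^-$, take a minimizer for $a^+$ and add to it all $k$ with $a_k<0$. The resulting set $R$ has $a(R)\le a^+\cdot\xi-a^-(K)\le a\cdot\xi$. □

**Proposition 1.** *Let $\bar x=\mathbf 1-\xi$ and $\bar y=N/(N-1)$. Then*

*(i) $\bar x/\bar y$ is a convex combination of incidence vectors of sets that fit in one subband,*

*(ii) $(\bar x,\bar y)$ lies in the convex hull of the splittable arc set $\{(x,y)\in[0,1]^K\times\mathbb Z:s\cdot x\le y\}$,*

*(iii) $(\bar x,\bar y)\in Q_t$ and $\varphi(\bar x)\ge2-\zeta H-1/N$.*

*Proof.* (i) Deleting one filler from $K$ gives a set that fits. The average of the $N$ corresponding incidence vectors dominates $\bar x/\bar y$, and the convex hull in question is down-monotone.

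(ii) We have $\sum_kD^k\xi_k\ge1$, so $s\cdot\bar x\le1$. Thus $(\bar x,1)$ and $(\bar x,2)$ belong to the splittable arc set.

(iii) Let $a\cdot x\le qy+p$ be valid and $t$-valued. Then $q\ge0$, and $a(K)-a(R)\le q+p$ whenever $D(R)\ge1$. By Lemma 5,
$$a\cdot\bar x=a(K)-a\cdot\xi\le q+p\le q\bar y+p.$$
The capacity constraint follows from (ii), and the bound on $\varphi(\bar x)$ from (7). □

### 3.2. A matching upper bound

Given $\delta>0$, call a demand *large* if $s_k>\delta$, and *small* otherwise. We first show that a point of $Q_t$ nearly belongs to $P$ once its small demands are suitably reduced.

**Proposition 2.** *Let $\varepsilon,\delta\in(0,1)$, $\gamma>1$ and $\kappa=(\gamma-1)/\ln\gamma$. Suppose that $|K|\le n$ and $t\ge\log_\gamma(n/\varepsilon)+1/(\varepsilon\delta)+3$. Let $(x,y)\in Q_t$ with $y\ge1$. Define $x'_k=x_k$ for large $k$, and*
$$x'_k=\max\{1-\kappa(1-x_k),\ x_k/\kappa\}$$
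*for small $k$. Then $\varphi(x')\le(1+2\varepsilon)y$.*

*Proof.* Take $(\pi,\beta)$ from Lemma 1 for $x'$. Consider the grid $\{\gamma^{j+\theta}:j\in\mathbb Z\}$, with $\theta$ uniform in $[0,1)$. In expectation, rounding a positive number up to this grid multiplies it by $\kappa$, and rounding it down multiplies it by $\kappa/\gamma$. For $\gamma=e^{2u}$ we have $\kappa/\sqrt\gamma=\sinh(u)/u\ge1$, so $\kappa/\gamma\ge1/\kappa$.

Define $\hat\pi$ as follows.

- For large $k$, round $\pi_k$ down to a multiple of $\varepsilon\delta$.
- For small $k$ with $\pi_k<\varepsilon/n$, set $\hat\pi_k=0$.
- For the other small $k$, round $\pi_k$ up to the grid if $x'_k=1-\kappa(1-x_k)$, and down to the grid otherwise.

The grid points used lie in $(\varepsilon/(n\gamma),\gamma)$, so $\hat\pi$ has at most $t$ distinct positive entries. Let $U$ be the set of demands rounded up. The inequality $\hat\pi\cdot x\le y+\beta+\hat\pi(U)-\pi(U)$ is valid for $P$. Hence
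$$y+\beta\ge\sum_{k\notin U}\hat\pi_kx_k+\sum_{k\in U}\big(\pi_k-\hat\pi_k(1-x_k)\big).$$
Each demand rounded to the grid contributes at least $\pi_kx'_k$ in expectation. Relative to $\pi\cdot x'$, the large demands lose at most $\varepsilon\,s\cdot x\le\varepsilon y$ in total, and the remaining demands at most $\varepsilon\le\varepsilon y$. Thus $y+\beta\ge\pi\cdot x'-2\varepsilon y$. □

The main step is to bound the cost of returning from $x'$ to $x$.

**Proposition 3.** *For all $\alpha\in(0,1)$ and $\varepsilon>0$, there is $\delta\in(0,1)$ with the following property, for every instance. Let $x,x'\in[0,1]^K$ agree on the demands of size greater than $\delta$, and suppose that*
$$0\le x_k-x'_k\le\alpha\min\{1-x'_k,\ x_k\}\qquad\text{for all }k\in K.\tag{8}$$
*If $y\ge\max\{1,\ s\cdot x,\ \varphi(x')\}$, then $\varphi(x)\le(1+\alpha+\varepsilon)y$.*

*Proof.* See Appendix A. □

*Proof of Theorem 1.* For the lower bound, take $N=\lfloor n/2\rfloor$ and $\ell=\lceil\ln n\rceil$. Then $H=(1+o(1))\ln n$, and
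$$\zeta H=(1+o(1))\frac u{e^u-1},\qquad\text{where } u=\frac{H-1}t\to\frac1\tau .$$
Proposition 1(iii) gives the required bound.

For $\tau=0$, the upper bound is (6). Otherwise, fix $\gamma>e^{1/\tau}$ and $\varepsilon\in(0,1)$. Let $\kappa=(\gamma-1)/\ln\gamma$ and $\alpha=1-1/\kappa$, and take $\delta$ from Proposition 3. For large $n$, the hypothesis of Proposition 2 on $t$ holds.

Let $(x,y)\in Q_t$. By Lemma 4 we may assume $y\ge1$. The vector $x'$ of Proposition 2 satisfies (8). Applying Proposition 3 with $(1+2\varepsilon)y$ in place of $y$ gives
$$\varphi(x)\le(2-1/\kappa+\varepsilon)(1+2\varepsilon)y.$$
It remains to let $\varepsilon\to0$ and $\gamma\to e^{1/\tau}$. □

### 3.3. A consequence for the whole formulation

The cutset and flow-cutset inequalities involve several arcs, but they do not compensate for this weakness.

**Theorem 2.** *There are CMLND-U instances with arbitrarily large $n=|K|$, traffic values $D^k\le2C/n$ and routing costs depending only on the physical arc, such that*

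*(i) the optimum lies between $2$ and $2+O(1/n)$,*

*(ii) the linear relaxation of (1)–(5) has value at most $1+O(\log n/n)$, even after adding all five families of [3] and, for each constraint (3), all inequalities valid for its 0/1 solutions,*

*(iii) adding one inequality (7) to the relaxation in (ii) raises its value to at least 2.*

*Proof.* See Appendix B. □

## 4. Heavily loaded arcs

The harmonic instances concern the choice between one subband and two. When many subbands are needed, a number of coefficients independent of $n$ achieves any prescribed accuracy.

**Theorem 3.** *We have $\rho_1^\infty=3/2$ and, as $t\to\infty$,*
$$\rho_t^\infty=1+\Big(\frac12+o(1)\Big)\frac{\ln t}t .$$

A *pattern* is a finite list of sizes, with repetitions allowed, whose sum is at most 1. A nonnegative function $g$ on a set of sizes is *dual feasible* if its sum over every pattern is at most 1. In that case $\sum_kg(s_k)x_k\le y$ is valid for $P$. The next proposition reduces the lower bounds to statements about such functions.

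**Proposition 4.** *Let $\Sigma\subset(0,1]$ be finite, let $\mu\in\mathbb R_+^\Sigma$, and write $\langle g,\mu\rangle=\sum_{\sigma\in\Sigma}g(\sigma)\mu_\sigma$. Let $M>0$ satisfy $\sum_\sigma\sigma\mu_\sigma\le M$. Suppose that $\langle g,\mu\rangle\le M$ for every dual feasible $g$ on $\Sigma$ with at most $t$ positive values. Then $\rho_t^\infty\ge\langle f,\mu\rangle/M$ for every dual feasible $f$ on $\Sigma$.*

*Proof.* Fix an integer $Y\ge1$ and $\varepsilon\in(0,1)$, and let $r=\lceil Y/\min\Sigma\rceil$. For large $N$, take $N$ demands of each size $\sigma$, each with $x_k=(1-\varepsilon)Y\mu_\sigma/(MN)$. Then $s\cdot x\le Y$ and $\varphi(x)\ge(1-\varepsilon)Y\langle f,\mu\rangle/M$. It suffices to show that $(x,Y)\in Q_t$.

Let $a\cdot x\le qy+p$ be valid and $t$-valued. Replacing negative entries by 0 preserves validity, so assume $a\ge0$. Let $g(\sigma)$ be the $r$-th largest coefficient, counted with multiplicity, among the demands of size $\sigma$. Let $v$ be the largest sum of $g$ over a pattern. By hypothesis, $\langle g,\mu\rangle\le Mv$.

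The $r$ best demands of each size suffice to form $Y$ disjoint copies of any pattern, so $Yv\le qY+p$. Also $a_k\le qY+p$ for every $k$. Therefore
$$a\cdot x\le(1-\varepsilon)\frac YM\Big(Mv+\frac rN(qY+p)\mu(\Sigma)\Big)\le(1-\varepsilon)\Big(1+\frac{Yr\mu(\Sigma)}{MN}\Big)(qY+p).$$
This is at most $qY+p$ once $N$ exceeds a bound that does not depend on the inequality. □

*Proof of Theorem 3.* **The case $t=1$.** The argument parallels the analysis of the bound of Martello and Toth [16]. Apply Proposition 4 to the sizes $\frac12+2\varepsilon$ and $\frac12-\varepsilon$, with $\mu=(1,1)$, $f=(1,\frac12)$ and $M=1+\varepsilon$. Letting $\varepsilon\to0$ gives $\rho_1^\infty\ge3/2$.

Conversely, let $(x,y)\in Q_1$ and $m=\lceil y\rceil\ge1$, and take $S^-$ from Lemma 3. The capacity constraint gives $s(S^-)\le m$. A clique inequality shows that $S^-$ has at most $m$ demands of size above $\frac12$. Place these in different subbands among $m$, and insert other demands as long as one fits.

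Suppose that $r\ge1$ demands remain, the smallest of size $\sigma$. Their total size is at least $r\sigma$. It is at most the total free capacity, which is below $m\sigma$. Hence $r\le m-1$, and these demands fit in pairs into at most $m/2$ further subbands. Thus $\varphi(x)\le\frac32\lceil y\rceil+1$.

**Upper bound for large $t$.** Karmarkar and Karp [13] prove that $BP(S)$ exceeds the value of the linear relaxation of the pattern formulation by $O(\log^2(BP(S)+2))$. By duality, this value equals $\sum_{k\in S}g(s_k)$ for some dual feasible $g$. We may take $g$ nondecreasing and defined on $(0,1]$, by replacing $g(\sigma)$ with the maximum of $0$ and the values $g(s_k)$ for $k\in S$, $s_k\le\sigma$.

Let $(x,y)\in Q_t$ with $y\ge2$, and let $L=\{k:s_k>1/t\}$. Take $g$ as above for $S=S^-\cap L$. Set $a_k=g(s_k)$ on $L$ and $a_k=0$ elsewhere. Lemmas 2 and 3 give
$$\varphi(x)\le\max\Big\{a\cdot x,\ \frac y{1-1/t}\Big\}+O(\log^2y).\tag{9}$$

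Let $t_2=\lceil t/\sqrt{\ln t}\rceil$, $t_1=t-t_2$ and $\gamma=t^{1/t_1}$. For $\theta$ uniform in $[0,1)$, round each $a_k$ down to the set
$$\{\gamma^{-j-\theta}:0\le j<t_1\}\cup\{j/(tt_2):0\le j\le t_2\}.$$
The result $\hat a$ gives a valid $t$-valued inequality $\hat a\cdot x\le y$. If $a_k>1/t$, then $\mathbb E\hat a_k\ge a_k(1-1/\gamma)/\ln\gamma$. Every other $k\in L$ loses at most $1/(tt_2)\le s_k/t_2$. Hence
$$a\cdot x\le\frac{\ln\gamma}{1-1/\gamma}\Big(1+\frac1{t_2}\Big)y=\Big(1+\Big(\frac12+o(1)\Big)\frac{\ln t}t\Big)y .$$
Substituting in (9) and letting $y\to\infty$ proves the upper bound.

**Lower bound for large $t$.** See Appendix C. □

The upper bounds $2$ and $3/2$ use only the capacity and clique inequalities. Hence the single-arc relaxation given by the capacity, clique, Min Set I and Min Set II inequalities has worst-case ratio exactly 2, and exactly $3/2$ for heavily loaded arcs.

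## 5. Concluding remarks

We have determined how far the single-arc inequalities of [3] can be improved by allowing more classes of demands. On heavily loaded arcs, a ratio of $1+\varepsilon$ is reached with $(\frac12+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ classes, and no fewer. In general, any constant improvement on the ratio 2 requires $\Omega(\log n)$ classes. This holds even when all demands are small, which is the case singled out in [3]. Theorem 2 points instead to inequalities such as (7), whose coefficients follow the individual traffic values.

Our upper bounds concern one arc. They do not bound the integrality gap of the whole formulation, and they do not provide separation algorithms. The exact value of $\rho_t^\infty$ for fixed $t\ge2$ remains open.

# Appendices

## Appendix A. Proof of Proposition 3

We represent $x'$ by a random packing and add $\alpha y$ subbands on average, giving priority to the outcomes with the least room for small demands. The following lemma describes this allocation.

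**Lemma 6.** *Let $V$ and $m$ be random variables on a finite probability space, with $0\le V\le m$, $m\ge1$ and $\mathbb Em=y$. Let $\alpha\in(0,1)$. Using additional randomness, one can define an integer $J\ge0$ such that*

*(i) $\mathbb EJ=\alpha y$,*

*(ii) $\Pr(J\ge1\mid\omega)\ge\alpha$ for every outcome $\omega$ with $V(\omega)=0$,*

*(iii) for every $u\ge0$, with $M=\mathbb E\min\{V,u\}$,*
$$\mathbb E\min\{V+J,u\}\ge\min\{(1-\alpha)M+\alpha u,\ M+\alpha y,\ \mathbb EV\}.$$

*Proof.* For each outcome $\omega$ and integer $j\ge0$, create a *slot* of mass $\Pr(\omega)$ and level $V(\omega)+j$. Select slots of total mass $\alpha y$ by increasing level, taking the same fraction of all slots at the last level reached. Suppose that $\omega$ has $j$ fully selected slots, followed by one selected with fraction $\theta$. Given $\omega$, let $J=j+1$ with probability $\theta$, and $J=j$ otherwise.

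Then (i) holds. The slots of level 0 have total mass at most $1\le y$, which gives (ii).

Fix $u$, and give a slot of level $l$ the value $\min\{1,(u-l)^+\}$ per unit of mass. Our selection has total value $\mathbb E\min\{V+J,u\}-M$. Values are nonnegative and nonincreasing in the level, so no fractional selection of mass at most $\alpha y$ has greater value.

The slots of positive value have total value $u-M$. If their total mass is at most $y$, selecting a fraction $\alpha$ of each gives the value $\alpha(u-M)$.

Otherwise, note that an outcome has at most one slot of value strictly between 0 and 1, and has one only if $V<u$. The slots of value 1 therefore have mass at least
$$y-\Pr(V<u)=\mathbb E\big[m-\mathbf 1_{V<u}\big]\ge\mathbb E(V-u)^+=\mathbb EV-M.$$
Selecting only these gives a value of at least $\min\{\alpha y,\ \mathbb EV-M\}$. In both cases (iii) follows. □

We now prove the proposition. Put
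$$\kappa=\frac1{1-\alpha},\qquad\eta=\min\Big\{1,\frac\varepsilon{3(1+\kappa)}\Big\},\qquad\delta=\frac\eta3e^{-1/\eta}\le\frac13 .$$
Take $(\pi,\beta)$ from Lemma 1 for $x$. Let $L$ be the set of large demands. For $\theta\ge0$, let $T_\theta=\{k\notin L:\pi_k>\theta s_k\}$.

**Lemma 7.** *There is $\Lambda\in[3,3e^{1/\eta}]$ such that $\Lambda\sum_{k\in T_\Lambda}s_k(1-x_k)\le\eta$.*

*Proof.* Let $S^*$ be a random set with $\mathbb E\chi^{S^*}=x$ and $\mathbb E\,BP(S^*)=\varphi(x)$. Then $\pi(S^*)=BP(S^*)+\beta$ with probability 1. Hence every set $A$ disjoint from $S^*$ with $s(A)\le1$ has $\pi(A)\le1$.

If $s(T_3\setminus S^*)>1$, this set has a subset $A$ with $\frac12<s(A)\le1$. Then $\pi(A)>\frac32$, which is impossible. So $s(T_3\setminus S^*)\le1$, and therefore $\pi(T_3\setminus S^*)\le1$. Taking expectations,
$$\int_3^\infty\sum_{k\in T_\theta}s_k(1-x_k)\,d\theta\le\sum_{k\in T_3}\pi_k(1-x_k)\le1 .$$
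The integrand thus cannot exceed $\eta/\theta$ throughout $[3,3e^{1/\eta}]$. □

Let $T=T_\Lambda$ and $Z=K\setminus(L\cup T)$. Note that $\Lambda\delta\le\eta$.

**Step 1: a random packing for $x'$.** Since $(x',y)\in P$, there is a finitely supported random pair $(S,m)$, with $m$ an integer, such that $m\ge BP(S)$, $\mathbb E\chi^S=x'$ and $\mathbb Em=y$. Keeping the same upper bound on $m$, choose one that minimizes $\Pr(m=0)$.

If this probability were positive, some outcome would have $m\ge2$, because $y\ge1$. On equal small probability masses, we could move one subband and its demands from that outcome to the empty one. This would decrease $\Pr(m=0)$. Hence $m\ge1$ always.

Define
$$B=S\cap L,\qquad h=s(T\setminus S),\qquad V=\big((1-\delta)m-s(B)-s(T)\big)^+ .$$
Then
$$s(S\cap Z)\le m-s(B)-s(S\cap T)\le V+\delta m+h.\tag{A.1}$$
By (8), $1-x'_k\le\kappa(1-x_k)$, so Lemma 7 gives $\Lambda\,\mathbb Eh\le\kappa\eta$. Setting $\Delta=\delta y+\mathbb Eh$, we obtain $\Lambda\Delta\le(1+\kappa)\eta y$. Take $J$ from Lemma 6.

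**Step 2: the demands of $Z$.** Let $A\subseteq Z$, $u=s(A)$ and $M=\mathbb E\min\{V,u\}$. By (A.1), $s_A\cdot x'\le M+\Delta$. The two upper bounds in (8) then give
$$s_A\cdot x\le(1-\alpha)M+\alpha u+\Delta,\qquad s_A\cdot x\le M+\alpha y+\Delta .$$
From $s\cdot x\le y$, $x'\le x$ and (A.1), we also have
$$s_A\cdot x\le y-s_{L\cup T}\cdot x'=\mathbb E\big[m-s(B)-s(S\cap T)\big]\le\mathbb EV+\Delta .$$
Lemma 6(iii) now yields
$$s_A\cdot x\le\mathbb E\min\{V+J,s(A)\}+\Delta.\tag{A.2}$$

For $v\ge0$, let
$$G(v)=\int_0^\Lambda\min\{v,\ s(Z\cap T_\theta)\}\,d\theta .$$
Since $\pi_k\le\Lambda s_k$ on $Z$, integrating (A.2) with $A=Z\cap T_\theta$ gives
$$\pi_Z\cdot x\le\mathbb E\,G(V+J)+\Lambda\Delta.\tag{A.3}$$

The function $G$ is $\Lambda$-Lipschitz. Its value $G(v)$ is the $\pi$-value obtained by filling a capacity $v$ fractionally with demands of $Z$, in decreasing order of $\pi_k/s_k$. Dropping the fractional demand, if there is one, gives a set $A(v)\subseteq Z$ with
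$$s(A(v))\le v,\qquad\pi(A(v))\ge G(v)-\Lambda\delta .$$

**Step 3: repacking.** For each outcome $(S,m,J)$ we construct a set $S'$.

*Case 1: $V=J=0$.* Let $S'=B\cup(S\cap T)$. It fits in $m$ subbands.

*Case 2: $V>0$.* Let $S'=B\cup T\cup A(V+(1-\delta)J)$. Its size is at most $(1-\delta)(m+J)$, so it fits in $m+J$ subbands by Lemma 2.

*Case 3: $V=0$, $J\ge1$ and $h\le\frac12$.* Let $S'=B\cup T\cup A((1-\delta)J-h)$. The set $B\cup(S\cap T)$ fits in $m$ subbands, and the rest fits in $J$ subbands by Lemma 2.

*Case 4: $V=0$, $J\ge1$ and $h>\frac12$.* Let $S'=B\cup T\cup A((1-\delta)J)$. Pack as in Case 3, but put $T\setminus S$ in $\lceil h/(1-\delta)\rceil\le4h\le2\Lambda h$ further subbands.

In every case, the inequality $\pi(S')\le BP(S')+\beta$ implies
$$\pi(B)+\pi(S\cap T)+\mathbf 1_{V+J>0}\,\pi(T\setminus S)+G(V+J)\le\beta+m+J+\Lambda\delta(J+1)+2\Lambda h.\tag{A.4}$$

**Step 4: expectations.** Since $x'=x$ on $L$, we have $\mathbb E\pi(B)=\pi_L\cdot x$. By Lemma 6(ii), a demand $k\in T$ is counted on the left of (A.4) with probability at least $x'_k+\alpha(1-x'_k)$. By (8), this is at least $x_k$. Together with (A.3), we obtain
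$$\pi\cdot x\le\beta+(1+\alpha)y+\Lambda\delta(\alpha y+1)+2\Lambda\,\mathbb Eh+\Lambda\Delta\le\beta+\big(1+\alpha+3(1+\kappa)\eta\big)y.$$
As $\varphi(x)=\pi\cdot x-\beta$, the proof is complete. □

## Appendix B. Proof of Theorem 2

Take the traffic values and the capacity of the harmonic instance with $\ell=t=1$. Then $n=2N-1$ and $\lambda\cdot\xi=\zeta H+1/N=O(\log n/n)$.

Both layers are complete digraphs on the nodes $u$, $v$ and $v_k$, $k\in K$. Demand $k$ goes from $u$ to $v_k$. Let $|W|=n$ and $c(w)=1/n^2$. The physical arcs $(u,v)$, $(v,v_k)$ and $(u,v_k)$ cost $1$, $0$ and $\lambda_k$, respectively. All other physical arcs cost $n$. Let $e_0=(u,v)$.

**Proof of (i) and (iii).** Two subbands on $e_0$ and one on each $(v,v_k)$ give a solution of cost $2+O(1/n)$.

Now consider any point of the relaxation in (ii). By (4), the routing cost of $(e,w)$ is at least $y_{ew}$ times the physical distance from the tail of $e$ to its head. This distance is 1 for $e_0$, $\lambda_k$ for $(u,v_k)$ and 0 for $(v,v_k)$. It is at least $n$ for all remaining arcs. Let $Y$ be the sum of $y_e$ over these remaining arcs.

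Apply (1) with $T=V_1\setminus\{v,v_k\}$, and use the clique inequalities $x^k_{ew}\le y_{ew}$. This gives $1-x^k_{e_0}\le y_{(u,v_k)}+Y$. Since $\lambda(K)\le n$, the cost is at least
$$y_{e_0}+\sum_k\lambda_ky_{(u,v_k)}+nY\ge y_{e_0}+\sum_k\lambda_k(1-x^k_{e_0}).$$
Inequality (7) on $e_0$ makes this at least 2. As (7) is valid, both (i) and (iii) follow.

**Proof of (ii).** For $w\in\{1,2\}$, $j\in\{0,1\}$ and $R\subseteq K$, define a 0/1 vector $X^{w,j}(R)$ as follows.

- Subband $w$ is installed on $e_0$, on every $(v,v_k)$, and on $(u,v_k)$ for $k\in R$.
- If $j=1$, subband $3-w$ is also installed on $e_0$ and left empty.
- Every installed subband uses the physical arc parallel to its virtual arc.
- Demand $k$ uses subband $w$, along $(u,v_k)$ if $k\in R$ and along $(u,v),(v,v_k)$ otherwise.

This vector is an affine function of $\chi^R$. It satisfies all the constraints except possibly (3) on $e_0$, and it is feasible if $D(R)\ge1$.

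Choose $w$, $j$ and $R$ independently, with $w$ uniform, $\Pr(j=1)=1/(N-1)$ and $\mathbb E\chi^R=\xi$. Let $\bar X$ be the expectation of $X^{w,j}(R)$. Its cost is
$$\bar y+\lambda\cdot\xi+O(1/n)=1+O(\log n/n).$$

For $w\in\{1,2\}$, the variables $(x_{e_0w},y_{e_0w})$ of $\bar X$ equal $(\bar x/2,\bar y/2)$. This is a convex combination of $(0,0)$ and $(\bar x/\bar y,1)$. By Proposition 1(i), it lies in the convex hull of the 0/1 solutions of (3). For all other pairs $(e,w)$ the same holds by construction.

It remains to check the five families. Write one of their inequalities as $\Phi(X)\ge0$, and fix $w$ and $j$. Then $\Phi(X^{w,j}(R))=a_0+a(R)$ for some $a_0\in\mathbb R$ and $a\in\mathbb Z^K$. Apart from one $z$ variable, adding $k$ to $R$ raises $x^k$ and $y$ on $(u,v_k)$ by one, and lowers $x^k$ on $e_0$ and on $(v,v_k)$ by one. There are three cases.

- In a cutset or flow-cutset inequality, all variables have coefficient 0 or 1, and $(u,v_k)$ contributes through at most one of $x^k$ and $y$. Hence $a_k\le1$.
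- In a clique or Min Set inequality on $e_0$, we have $a_k\in\{0,1\}$.
- In a clique or Min Set inequality on another arc, at most one $a_k$ is nonzero.

So $a$ has at most one distinct positive entry. By Lemma 5 and the validity of the inequality,
$$a_0+a\cdot\xi\ge a_0+\min\{a(R):D(R)\ge1\}\ge0 .$$
Averaging over $w$ and $j$ gives $\Phi(\bar X)\ge0$. □

## Appendix C. Proof of the lower bound in Theorem 3

We apply Proposition 4, describing each size $D/C$ by its integer traffic value $D$. Let $t$ be large, and put
$$\nu=\frac1{\ln t},\qquad r=\lceil t^{2/3}\rceil,\qquad C=r^2\lfloor t\nu^3\rfloor,\qquad b=\lfloor\nu C/8\rfloor .$$
Then $2r^3\le b$, and
$$H=\sum_{2r^2<D\le b}\frac1D=(1-o(1))\ln t .$$
We use three kinds of traffic values:

- the *harmonic* values $2r^2<D\le b$, with $\mu_D=C/(HD^2)$,
- the three *reference* values $r^2$, $r^2+1$ and $r^2+r$, with $\mu_D=\nu C/D$,
- the *blocking* value $C-r^2+1$, with $\mu_D=\nu$.

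A blocking demand fits with no other demand. So the function $f$ equal to 1 on the blocking value and to $D/C$ elsewhere is dual feasible, and $\langle f,\mu\rangle=1+4\nu$. The total size is
$$\sum_D\frac DC\mu_D=1+4\nu-\nu\,\frac{r^2-1}C\le1+4\nu-\frac{\ln^2t}{2t}.\tag{C.1}$$

Let $g$ be dual feasible with at most $t$ positive values, and put $\varrho_D=Cg(D)/D$. Let $\theta\ge0$ be the least number such that $\varrho_D\ge1-\theta$ for all three reference values. Set $\bar\varrho=1+\theta\nu/3$.

**Lemma 8.** *Every harmonic or reference value satisfies $\varrho_D\le\bar\varrho$.*

*Proof.* Take copies of $D$ so that the unused capacity $R$ lies in $[2r^3,2r^3+D)$. Then $R\le2b\le\nu C/4$. Write $R=lr^2+ir+j$ with $0\le i,j<r$. Since $l\ge2r>i+j$, the identity
$$R=i(r^2+r)+j(r^2+1)+(l-i-j)r^2$$
fills the remaining capacity exactly with reference values. Dual feasibility gives $(C-R)\varrho_D+(1-\theta)R\le C$. Hence $\varrho_D\le1+\theta R/(C-R)\le\bar\varrho$. □

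Define $\Gamma$ by
$$1-\Gamma=\Big(1+\frac1{r^2}\Big)\frac tH\big(1-e^{-H/t}\big).$$
Since $r^{-2}\le t^{-4/3}$, we have $\Gamma=(\frac12+o(1))\frac{\ln t}t$.

**Lemma 9.** *The harmonic values contribute at most $\bar\varrho\,(1-\Gamma)$ to $\langle g,\mu\rangle$.*

*Proof.* Put $v_D=Cg(D)/\bar\varrho$, so that $v_D\le D$ by Lemma 8. The contribution is $(\bar\varrho/H)\sum_Dv_D/D^2$.

For each positive value $v$ taken by $v_D$, let $E_v$ be the union of the intervals $[D,D+1)$ over the harmonic $D$ with $v_D=v$. Let $u_v=\int_{E_v}dz/z$. Then $\sum_vu_v\le H$ and $E_v\subseteq[v,\infty)$. The substitution $z=ve^{u}$ gives
$$\int_{E_v}\frac v{z^2}\,dz\le\int_0^{u_v}e^{-u}\,du=1-e^{-u_v}.$$
Also $D^{-2}\le(1+r^{-2})\int_D^{D+1}z^{-2}dz$. As there are at most $t$ values $v$, concavity yields
$$\sum_D\frac{v_D}{D^2}\le(1+r^{-2})\,t\,(1-e^{-H/t})=H(1-\Gamma).\qquad\square$$

Some reference value has $\varrho_D\le1-\theta$. This follows from the definition of $\theta$ if $\theta>0$, and from Lemma 8 if $\theta=0$. The blocking value has $g\le1$. Therefore
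$$\langle g,\mu\rangle\le\nu+\nu(1-\theta)+2\nu\bar\varrho+\bar\varrho(1-\Gamma)=1+4\nu-\Gamma-\theta\nu\Big(1-\frac{1+2\nu-\Gamma}3\Big)\le1+4\nu-\Gamma .$$
By (C.1), Proposition 4 applies for large $t$ with $M=1+4\nu-\Gamma$. We conclude that
$$\rho_t^\infty\ge\frac{1+4\nu}{1+4\nu-\Gamma}=1+\Big(\frac12+o(1)\Big)\frac{\ln t}t .\qquad\square$$
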